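\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\w}{\omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Sharp Worst-Case Catastrophic Forgetting for Arbitrary Labels\\ through the NTK Overlap Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model trained on one task after another changes its predictions on the earlier tasks. In the Neural Tangent Kernel (NTK) regime, Doan et al.\ expressed this \emph{Catastrophic Forgetting} (CF) through overlap matrices and through residuals that are known only after training. We eliminate the residuals and determine the worst case up to absolute constants, simultaneously in the number of tasks $T$, their total overlap $\rho\ge1$, the ridge parameter and the number of passes $m$. The labels may conflict, and neither the dimension nor a spectral gap enters. Let $\Lambda=\rho\log_2(4T/\rho)$. With little or no regularization, the normalized worst-case forgetting grows as $\rho m$ until it reaches $\Lambda^2$, and later saturates at $\Lambda^2\log^2\Lambda$. The last factor is a transient effect, since the worst limit cycle has order $\Lambda^2$. We also extend the $O(T^2/m)$ bound for jointly realizable tasks to arbitrary labels, and strengthen it when the overlap is small.
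\end{abstract}

\section{Introduction}

In continual learning, tasks arrive in sequence and the learner sees only the current one. Fitting it can damage what was learned before, which is known as Catastrophic Forgetting \cite{mccloskey}.

Doan et al.\ \cite{doan} studied CF in the NTK regime \cite{jacot,bennani}. Their main theorem writes the drift of the predictions on a source task as a sum over the later tasks. Each term contains an \emph{NTK overlap matrix} and the residual of the model on the later task. The theorem allows any labels and any ridge parameter. However, each residual depends on the whole earlier trajectory, so the theorem does not say how much forgetting a given overlap can cause. The later worst-case bounds that we know of assume a common solution for all tasks, a large ridge, or a spectral gap.

We answer the question without these assumptions. Our contributions are the following.
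\begin{itemize}
\item We give a residual-free description of the drift, in which a whole pass over the tasks is a single implicit step (Lemma~\ref{lem:pass}).
\item We prove matching upper and lower bounds on the total forgetting for every number of tasks, overlap level $\rho\geq1$, ridge parameter and number of passes (Theorem~\ref{thm:main}).
\item We show that the worst forgetting occurs before convergence. Without ridge and with unrestricted overlap, it has order $T^2\log^2T$, against $T^2$ in the limit (Corollary~\ref{cor:limit}).
\item We deduce a bound for tasks that are only approximately compatible. For exactly compatible tasks of bounded overlap, it lowers the bound $O(T^2/m)$ of \cite{swartworth} to $O(\log^3T/(Tm))$ (Corollary~\ref{cor:agnostic}).
\end{itemize}

\section{Related Works}

The closest work is \cite{doan}, whose model and measure of forgetting we keep. Other NTK analyses study learning curves \cite{karakida} and the directions in which predictions drift \cite{hidekel}.

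Evron et al.\ \cite{evron22} connected unregularized continual regression to the Kaczmarz method and studied its worst case for jointly realizable tasks. After $m$ cyclic passes, the average forgetting is then $O(T^2/m)$ in every dimension, by Swartworth et al.\ \cite{swartworth}. For random orders, a series of works reached the rate $O(1/k)$ after $k$ steps \cite{evron25,levinstein,derezinski,schliserman}. These rates require a common solution.

Less is known when tasks conflict. Cai and Diakonikolas \cite{cai} bound the excess loss of general smooth convex tasks, provided the ridge is at least of order $T$ times the smoothness constant. Hung et al.\ \cite{hung} treat cyclic kernel ridge regression in which a coreset creates the conflict. Their bound on the increase of the loss diverges when either the ridge or the spectral gap of a pass tends to zero.

Several of our tools are borrowed. The role of triangular truncation in Gauss--Seidel and Kaczmarz sweeps, with its sharp logarithm, is due to Oswald \cite{oswald}; see also \cite{oswaldzhou,yu}. Slowly rotating features appear in the lower bounds of \cite{oswaldzhou,evron22}. One of our contour estimates is modelled on the logarithmic bounds for Tadmor--Ritt operators \cite{vitse,schwenninger}. The lower bound uses Fej\'er's bounded polynomials with large partial sums \cite{zygmund} and the backward-shift realization of a bounded analytic function \cite{debranges}. The main new step is to simulate an arbitrary skew-symmetric system by tasks of prescribed overlap, and to convert the overshoot of such a system into forgetting.

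\section{Preliminaries}

\subsection{Notations}

Norms are Euclidean for vectors and spectral for matrices. We write $\ve_1,\ve_2,\dots$ for standard basis vectors, $\ve=\ve_1$, and $\log^+=\max\{\log,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $u\asymp v$ means $cv\le u\le Cv$.

\subsection{Continual Learning in the NTK regime}

The model is $f_\w(x)=f_0(x)+\phi(x)\w$, where $\phi$ is the tangent feature map and $\w\in\R^p$ is measured from the initialization. Task $\tau\in[T]$ has a feature matrix $\phi_\tau=\phi(X^\tau)$ and labels $y_\tau$, from which $f_0(X^\tau)$ has been subtracted. The tasks are visited in the order $1,\dots,T$, and this pass is performed $m$ times. Thus $m=1$ is an arbitrary sequence of $T$ tasks. Starting from $\w_0=0$, step $t$ trains on the task $\tau\equiv t \pmod T$ with ridge parameter $\lambda\ge0$:
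\begin{equation}\label{eq:update}
\w_t=\w_{t-1}+\phi_\tau^\top(\phi_\tau\phi_\tau^\top+\lambda I)^{-1}\tilde y_t,
\qquad \tilde y_t=y_\tau-\phi_\tau\w_{t-1}.
\end{equation}
When $\lambda=0$, each $\phi_\tau\phi_\tau^\top$ is assumed invertible.

Let $\phi_\tau=U_\tau\Sigma_\tau V_\tau^\top$ be the compact SVD, and let $O^{\tau\to k}=V_\tau^\top V_k$ be the NTK overlap matrices. Theorem~1 of \cite{doan} states that the CF of a source task $\tau_S$ at a target task $\tau_T$ is
\begin{equation}\label{eq:doan}
\Delta^{\tau_S\to\tau_T}:=\norm{\phi_{\tau_S}(\w_{\tau_T}-\w_{\tau_S})}^2
=\Bigl\lVert\sum_{k=\tau_S+1}^{\tau_T}U_{\tau_S}\Sigma_{\tau_S}O^{\tau_S\to k}M_k\tilde y_k\Bigr\rVert^2,
\end{equation}
where $M_k=\Sigma_k(\Sigma_k^2+\lambda I)^{-1}U_k^\top$.

\section{Analysis of worst-case Catastrophic Forgetting}

\subsection{A definition of total forgetting and total overlap}

We sum \eqref{eq:doan} over all source tasks of the last pass. The result is quadratic in the labels, so we also need a measure of their size.

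\begin{defn}[Total forgetting and label complexity]
\[
\Delta_m=\sum_{\tau=1}^T\norm{\phi_\tau(\w_{mT}-\w_{(m-1)T+\tau})}^2,
\qquad
\cC(y)=\sum_{\tau=1}^Ty_\tau^\top(\phi_\tau\phi_\tau^\top+2\lambda I)^{-1}y_\tau .
\]
\end{defn}

Each term of $\cC(y)$ is a regularized form of the usual NTK complexity \cite{arora} of one task taken alone. It carries no information on whether the tasks agree. For $\lambda=0$, this term is the squared norm of the minimum-norm interpolant of the task, and $\Delta_m$ is the total training loss at the end of pass $m$.

\begin{defn}[Total overlap]
Let $O=(O^{\tau\to k})_{\tau,k\in[T]}$ be the block matrix of all overlaps. A family of $T$ tasks is \emph{$(\rho,\sigma)$-admissible} if $\norm{O-I}\le\rho$ and $\norm{\phi_\tau}\le\sigma$ for all $\tau$.
\end{defn}

Throughout, $T\ge2$, $\sigma>0$ and $1\le\rho\le T-1$. Every family satisfies $\norm{O-I}\le T-1$. At the other end, if $\norm{O-I}<1$ the task subspaces are linearly independent and the labels cannot conflict. We set
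\begin{equation}\label{eq:params}
\gamma=\frac{\sigma^2}{\sigma^2+2\lambda},\qquad
\Lambda=\rho\log_2\frac{4T}{\rho},\qquad g=\gamma\rho,\qquad \ell=\gamma\Lambda .
\end{equation}
Note that $0<\gamma\le1$ and $2\rho\le\Lambda\le2T$.

\subsection{A pass over the tasks is a single implicit step}

\begin{defn}[Midpoint step]
Let $S$ be skew-symmetric and let $Z$ have as many rows as $S$. The \emph{$(S,Z)$-step with label $b$} sends $x$ to $x^+$, with \emph{coefficient} $a$, where
\[
(I+S)a+Z\,\frac{x+x^+}{2}=b,\qquad x^+=x+2Z^\top a .
\]
A sequence of consecutive steps is called a \emph{run}.
\end{defn}

The next lemma collects standard properties of the implicit midpoint rule.

\begin{lemma}[Properties of a step]\label{lem:step}
\
\begin{enumerate}
\item[(i)] The step is well defined and linear in $(x,b)$. Moreover $a=(I+S+ZZ^\top)^{-1}(b-Zx)$ and $\norm a\le\norm{b-Zx}$.
\item[(ii)] $\norm{x^+}^2-\norm x^2=4\langle a,b\rangle-4\norm a^2\le\norm b^2$.
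\item[(iii)] For a run of $(S,Z)$-steps from $0$ with bounded labels $b^{(j)}$ and coefficients $a_j$, and for $|z|<1$,
\[
\sum_{j\ge1}a_jz^j=H(z)\sum_{j\ge1}b^{(j)}z^j,\qquad
H(z)=\Bigl(I+S+\frac{1+z}{1-z}ZZ^\top\Bigr)^{-1}.
\]
The function $H$ extends analytically to a neighbourhood of the closed unit disc, and $\norm{H}\le1$ on that disc.
\end{enumerate}
\end{lemma}

To apply this to the tasks, put
\[
\Gamma_\tau=\Sigma_\tau(\Sigma_\tau^2+2\lambda I)^{-1/2},\qquad
Z_\tau=\Gamma_\tau V_\tau^\top,\qquad
b_\tau=(\Sigma_\tau^2+2\lambda I)^{-1/2}U_\tau^\top y_\tau .
\]
Let $Z$ and $b$ stack the $Z_\tau$ and the $b_\tau$, and let $\Gamma=\operatorname{diag}(\Gamma_\tau)$. Split the weighted overlap matrix as
\[
G=ZZ^\top=\Gamma O\Gamma=L+D+L^\top,
\]
with $D$ block diagonal and $L$ strictly block lower triangular. Then $\norm\Gamma^2\le\gamma$ and $0\preceq D\preceq I$. Write $x_j=\w_{jT}$.

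\begin{lemma}[CF without residuals]\label{lem:pass}
For any starting point, training on task $\tau$ is the $(0,Z_\tau)$-step with label $b_\tau$. Pass $j$ is the $(L-L^\top,Z)$-step with label $b$, and its coefficient $a_j$ stacks the coefficients $a_{j,\tau}$ of its $T$ tasks. Moreover
\begin{gather}
d_m:=2L^\top a_m=Zx_m-b+(I-D)a_m,\label{eq:d}\\
\Delta_m\le\frac{\sigma^2}{\gamma}\norm{d_m}^2,\qquad \norm b^2\le\cC(y).\label{eq:white}
\end{gather}
Conversely, any matrices $Z_\tau$ with $Z_\tau Z_\tau^\top=\gamma I$ and any vectors $b_\tau$ arise from tasks with $\norm{\phi_\tau}=\sigma$ and $O=G/\gamma$, for which both inequalities in \eqref{eq:white} are equalities.
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix~\ref{app:lemmas}.
\end{proof}

\begin{remark}[One source task]
In the first pass $\norm{a_1}\le\norm b$, and task $k$ moves the weights by $2V_k\Gamma_ka_{1,k}$. Hence, for every sequence of tasks,
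\[
\Delta^{\tau_S\to\tau_T}\le4\gamma\norm{\phi_{\tau_S}}^2\,
\Bigl\lVert\sum_{k=\tau_S+1}^{\tau_T}O^{\tau_S\to k}O^{k\to\tau_S}\Bigr\rVert\,\cC(y).
\]
This replaces the bound $\norm{\phi_{\tau_S}}^2\sum_k\norm{O^{\tau_S\to k}}^2\norm{M_k\tilde y_k}^2$ of \cite[Corollary~1]{doan}, which still contains the residuals. That bound also needs an extra factor $\tau_T-\tau_S$. Indeed, if $\phi_1=\phi_2=\phi_3=1$ and tasks 2 and 3 each move the weight by $+1$, it equals $2$ while $\Delta^{1\to3}=4$.
\end{remark}

\subsection{The total overlap determines the worst-case forgetting}

\begin{thm}[Worst-case CF]\label{thm:main}
Let $T\ge2$, $1\le\rho\le T-1$, $\sigma>0$, $\lambda\ge0$ and $m\ge1$. Then
\[
\sup\frac{\Delta_m}{\sigma^2\,\cC(y)}\;\asymp\;\gamma\Lambda^2\log^2(1+h),
\qquad
h=\min\Bigl\{1+\gamma\Lambda,\ \frac{\sqrt{1+\gamma\rho m}}{\gamma\Lambda}\Bigr\}.
\]
The supremum is over all $(\rho,\sigma)$-admissible families of $T$ tasks, in any dimension, and all labels $y\neq0$.
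\end{thm}

\begin{proof}
The upper bound is proved in Appendix~\ref{app:upper}, and the lower bound in Appendices~\ref{app:embed}--\ref{app:lower}.
\end{proof}

When $\lambda\le\sigma^2$ we have $\gamma\asymp1$, and the theorem reads
\[
\sup\frac{\Delta_m}{\sigma^2\,\cC(y)}\asymp
\begin{cases}
\rho m, & m\le\Lambda^2/\rho,\\
\Lambda^2\log^2(2\rho m/\Lambda^2), & \Lambda^2/\rho\le m\le\Lambda^4/\rho,\\
\Lambda^2\log^2\Lambda, & m\ge\Lambda^4/\rho.
\end{cases}
\]
The parameters act as follows.
\begin{itemize}
\item \textbf{Passes.} Revisiting conflicting tasks can increase the forgetting, at first linearly in $m$. The growth stops at a level that does not depend on the dimension or on the conditioning of the data.
\item \textbf{Overlap.} For large $T$, this level is $T^2\log^2T$ when the overlap is unrestricted, and $(\log T\,\log\log T)^2$ when $\rho$ is bounded.
\item \textbf{Tasks.} In a single pass with $\lambda\le\sigma^2$, the worst case is of order $\rho$ for every $T$. For general $\lambda$ it is of order $\min\{\gamma\Lambda^2,\rho+1/\gamma\}$.
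\item \textbf{Ridge.} Once $\lambda\ge\sigma^2\Lambda$, the worst case is of order $\gamma\Lambda^2$ for every $m$, so repetition no longer amplifies it. For bounded overlap, a ridge of order $\sigma^2\log T$ achieves this.
\end{itemize}

\subsection{The worst forgetting is transient}

\begin{corr}[Limit versus peak]\label{cor:limit}
For fixed tasks and labels, $\Delta_m$ converges as $m\to\infty$. With suprema as in Theorem~\ref{thm:main},
\[
\sup\frac{\lim_m\Delta_m}{\sigma^2\cC(y)}\asymp\gamma\Lambda^2,
\qquad
\sup\frac{\sup_m\Delta_m}{\sigma^2\cC(y)}\asymp\gamma\Lambda^2\log^2(2+\gamma\Lambda).
\]
\end{corr}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

An analysis of limit cycles alone therefore underestimates the worst case by an unbounded factor.

\subsection{Nearly compatible tasks are forgotten less}

\begin{corr}[CF relative to a reference model]\label{cor:agnostic}
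Consider a $(\rho,\sigma)$-admissible family and any $\w^\circ\in\R^p$, and put $y^\circ_\tau=y_\tau-\phi_\tau\w^\circ$. Then
\[
\Delta_m\le C\sigma^2\gamma\Lambda^2\Bigl(\frac{1+\gamma\Lambda}{m}\norm{\w^\circ}^2+\log^2(1+h)\,\cC(y^\circ)\Bigr).
\]
\end{corr}

\begin{proof}
See Appendix~\ref{app:agnostic}.
\end{proof}

The setting of \cite{evron22,swartworth} is $\lambda=0$, $\sigma=1$, $y^\circ=0$ and $\norm{\w^\circ}\le1$, and their forgetting is $\Delta_m/T$. There Corollary~\ref{cor:agnostic} gives $O(\Lambda^3/(Tm))$. This is never worse than $O(T^2/m)$, and it is of smaller order whenever $\rho=o(T)$. Taking $\w^\circ=0$ in the corollary, Theorem~\ref{thm:main} shows that the coefficient of $\cC(y^\circ)$ is optimal. We make no such claim for the first term.

\section{Conclusion}

We determined how much total forgetting a given NTK overlap can cause, for arbitrary labels, any ridge and any number of passes. The upper bounds hold for every fixed feature map. The lower bounds use specially built features, which are the tangent features of a linear model, and their constants are far from optimized. It remains to find the worst case for the kernel of a prescribed architecture, and the sharp behaviour within the subclass $\norm{O-I}<1$.

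\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:pass}}\label{app:lemmas}

We use the fact that a square matrix $F$ with $\operatorname{Re}\langle v,Fv\rangle\ge\norm v^2$ for all $v$ has $\norm{F^{-1}}\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Eliminating $x^+$ gives $(I+S+ZZ^\top)a=b-Zx$, which proves (i). For (ii),
\[
\norm{x^+}^2-\norm x^2=\langle2Z^\top a,x+x^+\rangle=4\langle a,b-(I+S)a\rangle=\norm b^2-\norm{b-2a}^2 .
\]
For (iii), the generating functions $\hat a,\hat b,\hat x$ converge in the open disc by (i) and (ii). They satisfy $(1-z)\hat x=2Z^\top\hat a$ and $(I+S)\hat a+\frac{1+z}2Z\hat x=\hat b$, so $\hat a=H\hat b$. Since $\operatorname{Re}\frac{1+z}{1-z}>0$, we have $\norm{H(z)}\le1$. A rational function that is bounded in the open disc has no pole in the closed disc.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
We have $I+Z_\tau Z_\tau^\top=2(\Sigma_\tau^2+\lambda I)(\Sigma_\tau^2+2\lambda I)^{-1}$. So \eqref{eq:update} becomes
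\[
\w_t-\w_{t-1}=2Z_\tau^\top(I+Z_\tau Z_\tau^\top)^{-1}(b_\tau-Z_\tau\w_{t-1}),
\]
which is the $(0,Z_\tau)$-step. Summing over a pass gives $x_j=x_{j-1}+2Z^\top a_j$. For $t=(j-1)T+\tau$,
\[
b_\tau-a_{j,\tau}=Z_\tau\frac{\w_{t-1}+\w_t}2
=Z_\tau\frac{x_{j-1}+x_j}2+\sum_{k<\tau}G_{\tau k}a_{j,k}-\sum_{k>\tau}G_{\tau k}a_{j,k}.
\]
This is the $(L-L^\top,Z)$-step.

Now take $j=m$. Then $Z_\tau(x_m-\w_t)=2\sum_{k>\tau}G_{\tau k}a_{m,k}$ is block $\tau$ of $d_m$. Also $Z_\tau\w_t=b_\tau-a_{m,\tau}+G_{\tau\tau}a_{m,\tau}$, and \eqref{eq:d} follows. The first inequality in \eqref{eq:white} follows from $\phi_\tau=U_\tau(\Sigma_\tau^2+2\lambda I)^{1/2}Z_\tau$ and $\sigma^2+2\lambda=\sigma^2/\gamma$. The second holds because $\norm b^2$ is $\cC(y)$ with each $y_\tau$ projected on the range of $U_\tau$. For the converse, take $\phi_\tau=\sigma\gamma^{-1/2}Z_\tau$, $y_\tau=\sigma\gamma^{-1/2}b_\tau$ and $U_\tau=I$.
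\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}\label{app:upper}

Since $\ell^2/\gamma=\gamma\Lambda^2$, by \eqref{eq:white} it suffices to show that $\norm{d_m}\le C\ell\log(1+h)$ when $\norm b=1$. We first bound $G$ and $L$, and then give one estimate for each of three ranges of $m$.

\paragraph{Norms of $G$ and $L$.} We claim that
\begin{equation}\label{eq:GL}
\norm G\le2g,\qquad\norm L\le\ell .
\end{equation}
The first bound follows from $\norm O\le1+\rho\le2\rho$. For the second we use the usual dyadic splitting, stopped early. Halve $[T]$ recursively $j=\lceil\log_2(T/\rho)\rceil$ times. The blocks $O^{\tau\to k}$, $k<\tau$, whose indices are first separated at a given level form a direct sum of submatrices of $O-I$. So each level contributes at most $\rho$ to the norm. The remaining blocks have $\tau-k\le\lceil T/2^j\rceil-1\le\rho$. They lie on at most $\rho$ block subdiagonals, each of norm at most $1$. The strictly lower part of $O$ thus has norm at most $\rho(j+1)\le\Lambda$. Multiplying by $\Gamma$ on both sides gives the claim.

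\paragraph{Few passes.} Suppose more generally that pass $j$ has label $u_jb$, with $0\le u_j\le1$, and let $E=\sum_{j\le m}u_j^2$. Lemma~\ref{lem:step}(ii) gives $\norm{x_j}^2\le E$ for $j\le m$. Lemma~\ref{lem:step}(i) and \eqref{eq:d}, with the label $u_mb$, then give
\begin{equation}\label{eq:energy}
\norm{a_m}\le1+\sqrt{2gE},\qquad\norm{d_m}\le2+2\sqrt{2gE}.
\end{equation}
For the actual labels $E=m$, so
\begin{equation}\label{eq:U1}
\norm{d_m}\le4\sqrt{1+gm}.
\end{equation}

\paragraph{An intermediate number of passes.} Fix an integer $n\ge1$, and let $v_j$ be the coefficients of
\[
v(z)=\tfrac1n(1+z+\dots+z^{n-1})(z+\dots+z^m).
\]
Then $v_j=\min\{j/n,1\}$ for $1\le j\le m$. Split the label of pass $j\le m$ as $(1-v_j)b+v_jb$. The first part is covered by \eqref{eq:energy} with $E\le n-1$. For the second part, we may use the labels $v_jb$ for all $j\ge1$, because labels after pass $m$ do not affect $a_m$. By Lemma~\ref{lem:step}(iii), its contribution to $a_m$ has norm at most
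\[
\frac1{2\pi}\int_{-\pi}^{\pi}|v(\ee^{\ii\theta})|\,d\theta
\le\frac1\pi\int_0^\pi\min\Bigl\{m,\frac\pi\theta\Bigr\}\min\Bigl\{1,\frac\pi{n\theta}\Bigr\}d\theta
\le2+\log^+\frac mn .
\]
Its contribution to $d_m=2L^\top a_m$ is at most $2\ell$ times this bound. The choices $n=\lceil1/g\rceil$ and $n=\lceil\ell^2/g\rceil$ give, respectively,
\begin{equation}\label{eq:U2}
\norm{a_m}\le5+\log^+(gm),\qquad
\norm{d_m}\le2+7\ell+2\ell\log^+(gm/\ell^2).
\end{equation}

\paragraph{Many passes.} Let $f(z)=\sum_{j\ge0}a_{j+1}z^j=H(z)b/(1-z)$ and $\kappa=2+2\ell$. We have
\[
H(z)^{-1}=I-D-2L^\top+\frac2{1-z}G .
\]
Multiplying by $H$ on the left shows that $\norm{\frac2{1-z}HG}\le\kappa$. Since $H'=-\frac2{(1-z)^2}HGH$, this gives
\begin{equation}\label{eq:deriv}
\norm{H'(z)b}\le\kappa\norm{f(z)}\qquad(|z|<1).
\end{equation}
Now $\norm{f(z)}\le1/|1-z|$ and $f'=(H'b+f)/(1-z)$, so $\norm{f'(z)}\le(1+\kappa)/|1-z|^2$.

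If $m\le2$ then $\norm{a_m}\le2$, because the Taylor coefficients of $H$ have norm at most $1$. Otherwise put $n=m-1$ and $r=1-1/n$. Then $r^{-n}\le4$, we have $|1-r\ee^{\ii\theta}|\ge c(1/n+|\theta|)$ for $|\theta|\le\pi$, and
\[
a_m=\frac{r^{-n}}{2\pi}\int_{-\pi}^\pi f(r\ee^{\ii\theta})\ee^{-\ii n\theta}d\theta .
\]
Let $\theta_0=\min\{\pi,\kappa/n\}$. The arc $|\theta|\le\theta_0$ contributes at most $C\log(1+\kappa)$. If $\theta_0<\pi$, one integration by parts bounds the contribution of the complementary arc by $C(1+\kappa)/(n\theta_0)\le C$. Hence $\norm{a_m}\le C\log(2+\ell)$. Together with \eqref{eq:U2}, this shows that for every $b$,
\begin{equation}\label{eq:U3}
\norm{a_m}\le C\log(2+\beta)\norm b,\qquad\text{where }\ \beta:=\min\{\ell,\sqrt{gm}\}.
\end{equation}

\paragraph{Combining the estimates.} Let $h'=\sqrt{1+gm}/\ell$, so that $h=\min\{1+\ell,h'\}$. If $h'\le1$, then $h=h'$ and \eqref{eq:U1} gives $\norm{d_m}\le4\ell h\le C\ell\log(1+h)$. Assume now that $h'>1$, so that $h>1$. If $\ell\le1$ or $h=1+\ell$, then \eqref{eq:GL} and \eqref{eq:U3} give $\norm{d_m}\le C\ell\log(2+\ell)\le C\ell\log(1+h)$. In the remaining case $\ell>1$ and $h=h'$, and \eqref{eq:U2} gives $\norm{d_m}\le9\ell+4\ell\log h\le C\ell\log(1+h)$. \qed

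\subsection{Simulating a skew-symmetric term with tasks}\label{app:embed}

A single task performs a step with $S=0$. We now add rotating features whose effect is to create a prescribed term $\bar S$, while keeping the overlap below $\rho$.

\begin{lemma}\label{lem:embed}
Let $T\ge16$, and let $\cL$ be a nonempty set of at most $T/\rho$ integers in $[1,T/4]$. Let $\bar S\neq0$ be skew-symmetric, and let $\bar Z$ have as many rows as $\bar S$. Assume that
\[
\norm{\bar S}\le\frac g8\sum_{l\in\cL}\frac1l,\qquad\norm{\bar Z}^2\le\frac g{2T}.
\]
Then there is a $T$-periodic sequence of matrices $R_t$ with the following properties. With $Y_t=(R_t-R_{t-1})^\top$, the matrices $Z_t=[\bar Z,\ Y_t]$ satisfy $Z_tZ_t^\top=\gamma I$ and define, through Lemma~\ref{lem:pass}, a $(\rho,\sigma)$-admissible family. Moreover
\begin{equation}\label{eq:R}
Y_t(R_t+R_{t-1})=\bar S,\qquad\norm{R_t}^2\le\frac{T\norm{\bar S}}{8\min\cL}+\frac\gamma2 .
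\end{equation}
\end{lemma}

\begin{proof}
Put $\mu=g/(2T)$, $\theta_l=2\pi l/T$ and $s_*=\mu\sum_{l\in\cL}\cot(\theta_l/2)$. For $l\in\cL$ we have $\theta_l\le\pi/2$. Hence $\cot(\theta_l/2)\ge T/(4l)$ and $\sin\theta_l\ge4l/T$. In particular $s_*\ge\norm{\bar S}$. The normal form of skew-symmetric matrices gives
\[
\bar S=s_*B^\top JB,\qquad J^\top=-J,\quad J^2=-I,\quad\norm B^2=\norm{\bar S}/s_*\le1 .
\]
Since $\norm{\bar Z}^2\le\gamma/2$ and $\mu|\cL|\le\gamma/2$, we can define
\[
Q=(\gamma I-\bar Z\bar Z^\top-\mu|\cL|B^\top B)^{1/2}.
\]
Let $c_l=\sqrt\mu/(2\sin(\theta_l/2))$. Let $R_t$ stack the blocks $c_l\ee^{-t\theta_lJ}B$, for $l\in\cL$, and the block $2^{-1/2}\ve_t\otimes Q$, where $\ve_t\in\R^T$ is indexed modulo $T$. Then
\[
R_t^\top R_{t'}=\sum_{l\in\cL}c_l^2B^\top\ee^{(t-t')\theta_lJ}B+\tfrac12\mathbf 1_{t\equiv t'}Q^2 .
\]
Using $\ee^{\theta J}=I\cos\theta+J\sin\theta$ and $2c_l^2\sin\theta_l=\mu\cot(\theta_l/2)$, we get
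\[
Y_t(R_t+R_{t-1})=R_t^\top R_{t-1}-R_{t-1}^\top R_t=s_*B^\top JB=\bar S .
\]
The same identity for $c_l$ gives $\sum_lc_l^2\le s_*T/(8\min\cL)$. Since $\norm{R_t}^2\le\norm B^2\sum_lc_l^2+\gamma/2$, this proves \eqref{eq:R}.

It remains to check the overlap. We have
\[
Z_tZ_{t'}^\top=\bar Z\bar Z^\top+\mu\sum_{l\in\cL}B^\top\ee^{(t-t')\theta_lJ}B
+\bigl(\mathbf 1_{t\equiv t'}-\tfrac12\mathbf 1_{t\equiv t'+1}-\tfrac12\mathbf 1_{t\equiv t'-1}\bigr)Q^2 ,
\]
which equals $\gamma I$ for $t=t'$. So $G$ is block circulant. The discrete Fourier transform turns it into the direct sum of the blocks $(1-\cos\theta_l)Q^2+E_l$, for $-T/2<l\le T/2$. Here
\[
E_0=T\bar Z\bar Z^\top,\qquad E_{\pm l}=T\mu B^\top\frac{I\mp\ii J}2B\quad(l\in\cL),
\]
and all other $E_l$ vanish. Each $E_l$ has norm at most $g/2$, and $E_l\ne0$ only if $\cos\theta_l\ge0$. Therefore $\norm G\le\max\{2\gamma,\gamma+g/2\}\le\gamma(1+\rho)$. As $O=G/\gamma\succeq0$ and $\rho\ge1$, we conclude that $\norm{O-I}\le\rho$.
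\end{proof}

We use two sets of frequencies. Both satisfy the size conditions of the lemma.
\begin{itemize}
\item $\cL_1=\{1,\dots,\lceil T/(8\rho)\rceil\}$. Here $\sum_{l}1/l\ge\max\{1,\log\frac T{8\rho}\}\ge\frac17\log_2\frac{4T}\rho$, so $\norm{\bar S}\le\ell/56$ is allowed.
\item $\cL_2=\{\lfloor\sqrt{g/m}\rfloor\}$, when $m<g$. This frequency is at most $\sqrt T\le T/4$, and $\norm{\bar S}\le\sqrt{gm}/8$ is allowed.
\end{itemize}
If we choose $\cL_1$ for $m\ge g$ and $\cL_2$ for $m<g$, then $\min\cL\ge\frac12\sqrt{g/m}$. So whenever $\norm{\bar S}\le\beta/56$, we can arrange that
\begin{equation}\label{eq:Rsmall}
\frac{\norm{R_t}^2}{mT}\le\frac{\norm{\bar S}}{4\sqrt{gm}}+\frac1{2mT}.
\end{equation}

We always give these tasks a common label $b_\tau=\bar b$. Let $\av$ denote the average of the $T$ blocks of a vector, so that $\norm{\av v}\le\norm v/\sqrt T$. Since $\sum_{\tau=1}^TY_\tau=0$, equation \eqref{eq:d} gives
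\begin{equation}\label{eq:av}
\av d_m=[\bar Z,\ 0]\,x_m-\bar b+(1-\gamma)\av a_m,
\qquad\frac{\norm{d_m}}{\norm b}\ge\frac{\norm{\av d_m}}{\norm{\bar b}} .
\end{equation}

\subsection{A run whose coefficient overshoots}\label{app:seed}

By Lemma~\ref{lem:step}(iii), the coefficients of a run from $0$ with a constant unit label converge to a vector of norm at most $1$. We build a run whose coefficient is of order $\log n$ at a prescribed time. We use two classical facts.
\begin{itemize}
\item For all $n$ and $\theta$, $\bigl|\sum_{k=1}^n\sin(k\theta)/k\bigr|\le2$ \cite{gronwall}.
\item (Fej\'er--Riesz) A nonnegative cosine polynomial equals $|\chi(\ee^{\ii\theta})|^2$ for some polynomial $\chi$ with real coefficients \cite[Section~1.2]{szego}.
\end{itemize}

\begin{lemma}\label{lem:seed}
Let $K\ge n\ge16$ be integers, and put $\epsilon=n/K$ and $A=4n^{3/2}$. There are a skew-symmetric $S_\circ$ with $\norm{S_\circ}\le6n$ and an orthogonal projection $\Pi$ with the following property. The run of $(S_\circ,\sqrt\epsilon\,\Pi)$-steps from $0$ with constant label $\ve$ has coefficients $\alpha_t$ such that
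\[
\ve^\top\alpha_K\ge\frac{\log n}{96},\qquad\norm{\alpha_1}\le1,
\]
and, for indices in $[1,K]$,
\[
\norm{\alpha_{t+1}-\alpha_t}\le\frac AK,\qquad
\norm{\alpha_{t+2}-2\alpha_{t+1}+\alpha_t}\le\frac{2\epsilon A}K .
\]
\end{lemma}

\begin{proof}
\emph{A bounded polynomial.} The Fej\'er polynomial
\[
\psi(z)=\frac1{12}\sum_{k=1}^n\frac{z^{n+k}-z^{n-k}}k
\]
satisfies $|\psi|\le1/3$ on the unit circle. The maximum principle for $z^{2n}\psi(1/z)$ gives $|\psi(z)|\le|z|^{2n}/3$ for $|z|\ge1$. Let $r=1-1/(2n+2)$, so that $r^{-2n-1}\le\ee<3$. Then $\tilde\psi(z)=\psi(z/r)/r$ has modulus at most $1$ on the circle. Choose a real polynomial $\chi$ with $|\tilde\psi|^2+|\chi|^2=1$ on the circle, and put $\Psi=(\tilde\psi,\chi)$.

\emph{A contraction.} Give the $\R^2$-valued polynomials the Euclidean inner product of their coefficients. Let $\mathsf B\varphi=(\varphi-\varphi(0))/z$ be the backward shift, and let $\cH$ be the finite-dimensional span of the $\mathsf B^j\Psi$, $j\ge1$. Since $\Psi(z)$ is a unit vector for $|z|=1$, we have $\langle\Psi,\mathsf B^j\Psi\rangle=\langle z^j\Psi,\Psi\rangle=\mathbf 1_{j=0}$. So $\norm{u\Psi+\varphi}^2=u^2+\norm\varphi^2$ for $(u,\varphi)\in\R\oplus\cH$. It follows that the map
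\[
W(u,\varphi)=r\,\bigl(\text{first entry of }(u\Psi+\varphi)(0),\ \ \mathsf B(u\Psi+\varphi)\bigr)
\]
on $\R\oplus\cH$ has norm at most $r$. Let $\ve=(1,0)$, and let $\Pi$ be the projection on $\cH$.

\emph{The matrix $S_\circ$.} Let $F=(I+W)(I-W)^{-1}$. Then $\norm F\le4n+4$ and $(I+F)^{-1}=(I-W)/2$. Also $F+F^\top\succeq0$, because $\langle(I-W)v,(I+W)v\rangle=\norm v^2-\norm{Wv}^2\ge0$. On two copies of $\R\oplus\cH$, define
\[
S_\circ=\begin{pmatrix}(F-F^\top)/2&E\\-E&0\end{pmatrix},\qquad E=\Bigl(\frac{F+F^\top}2\Bigr)^{1/2},
\]
and extend $\ve$ and $\Pi$ by zero to the second copy. Then $\norm{S_\circ}\le4n+4+\sqrt{4n+4}\le6n$.

\emph{The function $H$.} Fix $|z|<1$, and put $\zeta=\frac{1+z}{1-z}$ and $q=q(z)=\frac{\epsilon\zeta}{2+\epsilon\zeta}$. Let $\alpha$ be the component of $H(z)\ve$ in the first copy. The second component is $E\alpha$, so $(I+F+\epsilon\zeta\Pi)\alpha=\ve$. Write $\alpha=(I-W)v/2$. The equation becomes
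\[
v+\frac{\epsilon\zeta}2\,\Pi(v-Wv)=\ve .
\]
Thus $v=(1,\varphi)$ with $\varphi=q\,\Pi Wv=rq\,\mathsf B(\Psi+\varphi)$. Hence $\Psi+\varphi=\sum_{j\ge0}(rq)^j\mathsf B^j\Psi$, and $\ve^\top Wv=r\tilde\psi(rq)=\psi(q)$. We obtain
\[
\ve^\top H(z)\ve=\frac{1-\psi(q(z))}2 .
\]

\emph{The overshoot.} With $\vartheta=(2-\epsilon)/(2+\epsilon)$ we have
\[
q(z)=\frac{1+z}2\cdot\frac{1-\vartheta}{1-\vartheta z}.
\]
This is the generating function of the sum of a Bernoulli variable and an independent geometric variable. That sum has mean $1/\epsilon$ and variance $1/\epsilon^2$. Let $P_j$ be the probability that $j$ independent copies of it add up to less than $K=n/\epsilon$. Then $P_j$ is the coefficient of $z^{K-1}$ in $q(z)^j/(1-z)$. By Lemma~\ref{lem:step}(iii),
\[
\ve^\top\alpha_K=\frac12+\frac1{24}\sum_{k=1}^n\frac{P_{n-k}-P_{n+k}}k .
\]
Every term is nonnegative. Chebyshev's inequality gives $1-P_{n-k}\le(n-k)/k^2$ and $P_{n+k}\le(n+k)/k^2$. So $P_{n-k}-P_{n+k}\ge1/2$ for $k\ge2\sqrt n$, and
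\[
\ve^\top\alpha_K\ge\frac12+\frac1{48}\log\frac{\sqrt n}3\ge\frac{\log n}{96}.
\]

\emph{Regularity.} By Lemma~\ref{lem:step}(ii), the states have norm at most $\sqrt K$ up to time $K$. By Lemma~\ref{lem:step}(i), $\norm{\alpha_1}\le1$ and $\norm{\alpha_t}\le1+\sqrt n\le2\sqrt n$. It also gives
\[
\alpha_{t+1}-\alpha_t=-2\epsilon(I+S_\circ+\epsilon\Pi)^{-1}\Pi\,\alpha_t .
\]
The matrix on the right has norm at most $2\epsilon$. Applying it once and twice gives the last two bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}\label{app:lower}

All families in this section have $Z_\tau Z_\tau^\top=\gamma I$ and $b\ne0$. By the converse part of Lemma~\ref{lem:pass}, it suffices to find an admissible one with $\norm{d_m}\ge c\ell\log(1+h)\norm b$. One construction handles bounded $\beta=\min\{\ell,\sqrt{gm}\}$, and another handles large $\beta$.

\begin{lemma}\label{lem:base}
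There is an admissible family with $\norm{d_m}\ge c\min\{\ell,1\}\norm b$ for all $m\geq1$.
\end{lemma}

\begin{proof}
Suppose first that $T<16$, so that $\ell\le30\gamma$. Take $Z_1=Z_2=\sqrt\gamma\,\ve_1^\top$ with labels $1$ and $-1$. For $\tau\ge3$ take $Z_\tau=\sqrt\gamma\,\ve_\tau^\top$ with label $0$. Then $\norm{O-I}=1$. Tasks 1 and 2 update $u=Z_1\w$ by $u\mapsto(1-\vartheta)u\pm\vartheta$, where $\vartheta=2\gamma/(1+\gamma)\in[\gamma,1]$. The other tasks leave $u$ fixed. By induction, $u\ge-\vartheta$ before each visit to task 1 and $u\ge0$ after it. So task 2 changes $u$ by at least $\vartheta$, and $\norm{d_m}\ge\gamma=\gamma\norm b/\sqrt2$.

Now let $T\ge16$ and $s=\min\{\ell,1\}/56$. Apply Lemma~\ref{lem:embed} with $\cL_1$ and
\[
\bar S=\begin{pmatrix}0&s\\-s&0\end{pmatrix},\qquad\bar Z=0,\qquad\bar b=(I+\bar S)\ve .
\]
The weights attached to $\bar Z$ stay at zero, and we omit them. By \eqref{eq:R}, the states $2R_t\ve$ form a run with label $\bar b$ and constant coefficient $\ve$. Subtract it from the actual run. The difference is a run with zero labels, states $\eta_t$ and coefficients $\alpha'_t$. By Lemma~\ref{lem:step}(ii), $\norm{\eta_t}\le2\norm{R_0}$. Furthermore
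\[
R_t^\top\eta_t-R_{t-1}^\top\eta_{t-1}
=Y_t\frac{\eta_t+\eta_{t-1}}2+(R_t+R_{t-1})^\top Y_t^\top\alpha'_t=-(I+\bar S)\alpha'_t .
\]
Summing over the last pass and using \eqref{eq:R}, we find
\[
\norm{\av a_m-\ve}\le\frac{4\norm{R_0}^2}T\le\frac s2+\frac\gamma8 .
\]
By \eqref{eq:av}, $\av d_m=-(\gamma I+\bar S)\ve+(1-\gamma)(\av a_m-\ve)$. Its norm is at least $\sqrt{\gamma^2+s^2}-s/2-\gamma/8\ge3s/8$. Since $\norm{\bar b}\le\sqrt2$, the lemma follows.
\end{proof}

For large $\beta$ we add one coordinate to the run of Lemma~\ref{lem:seed}. The prediction in that coordinate tracks $s$ times the overshooting coefficient, while barely disturbing it.

\begin{lemma}\label{lem:amp}
Let $n\ge16$ be an integer, let $A=4n^{3/2}$, and suppose that
\[
6n\le s\le\min\{\ell/112,\ \sqrt{gm}/A^4\}.
\]
Then there is an admissible family with
\[
\frac{\norm{d_m}}{\norm b}\ge s\Bigl(\frac{\log n}{96}-7\Bigr)-C\log(2+\beta).
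\]
\end{lemma}

\begin{proof}
\emph{The tasks.} Put $K=mT$. Then $K\ge gm\ge s^2A^8\ge n$ and $T\ge\ell/2\ge16$. Take the run of Lemma~\ref{lem:seed}, with states $\xi_t$ and coefficients $\alpha_t$. Let $\nu=sA/\sqrt K$ and
\[
\bar S=\begin{pmatrix}S_\circ&s\ve\\-s\ve^\top&0\end{pmatrix},\qquad
\bar Z=\begin{pmatrix}\sqrt\epsilon\,\Pi&0\\0&\nu\end{pmatrix},\qquad
\bar b=\begin{pmatrix}\ve\\0\end{pmatrix}.
\]
We have $\norm{\bar S}\le2s\le\beta/56$ and $\norm{\bar Z}^2=\nu^2\le g/(A^6T)$. So Lemma~\ref{lem:embed} applies, and \eqref{eq:Rsmall} gives
\begin{equation}\label{eq:RA}
\norm{R_t}\le\sqrt K/A^2 .
\end{equation}

\emph{An approximate run of $(\bar S,\bar Z)$-steps.} Let $u_t=\ve^\top\alpha_t$ for $1\le t\le K$, and let $u_0=u_1$. Define
\[
v_t=\frac{s(u_t-u_{t-1})}{2\nu^2},\qquad
\bar\alpha_t=(\alpha_t,\ v_t),\qquad\bar\xi_t=(\xi_t,\ su_t/\nu).
\]
Direct substitution gives $\bar\xi_t=\bar\xi_{t-1}+2\bar Z^\top\bar\alpha_t$ and
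\begin{equation}\label{eq:defect}
(I+\bar S)\bar\alpha_t+\bar Z\frac{\bar\xi_{t-1}+\bar\xi_t}2=\bar b+b'_t,\qquad
b'_t=\Bigl(sv_t\ve,\ \ v_t-\frac s2(u_t-u_{t-1})\Bigr).
\end{equation}
By Lemma~\ref{lem:seed}, $|v_t|\le1/(2sA)$ and $s|u_t-u_{t-1}|\le sA/K\le1/A$. The same lemma gives $|v_{t+1}-v_t|\le\epsilon/(sA)$ for $t\ge2$. Since $v_1=0$, the total variation of $(v_t)$ is at most $(1+2n)/(2sA)\le1$. Therefore
\begin{equation}\label{eq:TV}
\norm{b'_t}\le\frac2A,\qquad
\norm{\bar\alpha_1}+\sum_{t=2}^K\norm{\bar\alpha_t-\bar\alpha_{t-1}}\le A+2\le2A .
\end{equation}

\emph{Comparison with the actual weights.} Put
\[
w_t^-=(\bar\xi_{t-1},\ 2R_{t-1}\bar\alpha_t),\qquad w_t^+=(\bar\xi_t,\ 2R_t\bar\alpha_t)\qquad(1\le t\le K),
\]
and $w_0^+=0$. By \eqref{eq:R} and \eqref{eq:defect}, the $(0,Z_t)$-step with label $\bar b+b'_t$ sends $w_t^-$ to $w_t^+$. So the error $w_t^+-\w_t$ starts at $0$ and evolves as follows: at time $t$ it jumps by $w_t^--w_{t-1}^+$, and then it undergoes the $(0,Z_t)$-step with label $b'_t$.

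By linearity, the error is the sum of a part caused by the labels and a part caused by the jumps. By Lemma~\ref{lem:step}(ii) and \eqref{eq:TV}, the first part has final norm at most $(\sum_t\norm{b'_t}^2)^{1/2}\le2\sqrt K/A$. Steps with zero label do not increase norms. So, by \eqref{eq:RA} and \eqref{eq:TV}, the second part has final norm at most
\[
\sum_{t=1}^K\norm{w_t^--w_{t-1}^+}\le\norm{\bar\xi_0}+2\cdot\frac{\sqrt K}{A^2}\cdot2A\le\frac{5\sqrt K}A .
\]
Here we used $\norm{\bar\xi_0}\le s/\nu=\sqrt K/A$. Altogether $\norm{w_K^+-\w_K}\le7\sqrt K/A=7s/\nu$.

It follows that the last coordinate of $[\bar Z,\ 0]\,\w_K$ is at least $su_K-7s$. The last coordinate of $\bar b$ is zero, and $\norm{\av a_m}\le C\log(2+\beta)$ by \eqref{eq:U3}. The claim now follows from \eqref{eq:av} and $u_K\ge(\log n)/96$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix an integer $n_0$ with $\log n_0\ge7\cdot192$. Then fix an absolute constant $\beta_0\ge1$ that is sufficiently large in terms of $n_0$.

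Suppose that $\beta\le\beta_0$. If $\ell\le\beta_0$, then $\ell\log(1+h)\le\ell\log(2+\beta_0)$. Otherwise $\sqrt{gm}\le\beta_0$, and $\ell\log(1+h)\le\ell h\le(1+\beta_0^2)^{1/2}$. In both cases $\ell\log(1+h)\le C\min\{\ell,1\}$, so Lemma~\ref{lem:base} suffices.

Suppose that $\beta>\beta_0$, and set
\[
n=\max\{n_0,\lfloor h^{1/12}\rfloor\},\qquad A=4n^{3/2},\qquad s=\min\{\ell/112,\ \sqrt{gm}/A^4\}.
\]
We check that $s\ge6n$, $s\ge c\beta$ and $s\log n\ge c\ell\log(1+h)$, with $c$ independent of $\beta_0$.
\begin{itemize}
\item If $n=n_0$, then $s\ge\beta/(256n_0^6)$, which exceeds $6n_0$ for large $\beta_0$. Also $h<(n_0+1)^{12}$, so $\ell\log(1+h)\le\ell h\le\min\{C\ell,\sqrt{1+gm}\}\le C\beta$.
\item If $n>n_0$, then $n^{12}\le h<(n+1)^{12}$. Hence $\sqrt{gm}\ge\frac12\sqrt{1+gm}\ge\frac12\ell n^{12}\ge\ell A^4$, so $s=\ell/112\geq\beta/112$. Also $\ell\ge h-1\ge n^{12}-1$, which gives $s\ge6n$. Finally $\log n\ge c\log(1+h)$.
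\end{itemize}
So Lemma~\ref{lem:amp} applies, and it gives $\norm{d_m}/\norm b\ge(s\log n)/192-C\log(2+\beta)$. Because $s\ge c\beta$ and $\beta>\beta_0$, the second term is at most half of the first when $\beta_0$ is large. Hence $\norm{d_m}\ge c\ell\log(1+h)\norm b$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:limit}}\label{app:limit}

The second estimate follows from Theorem~\ref{thm:main}, since $\sup_mh=1+\ell$. For the first, we compute the limit of $a_m$.

\begin{proof}
By Lemma~\ref{lem:step}(iii), $a_m$ is the sum of the first $m$ Taylor coefficients of $H(z)b$. So $a_m\to H(1)b$, which has norm at most $\norm b$. As $\Delta_m$ is a fixed quadratic form in $a_m$, it converges. By \eqref{eq:white} and \eqref{eq:GL}, its limit is at most $4\sigma^2\gamma\Lambda^2\cC(y)$.

For $T<16$ we have $\ell\le30$, and the lower bound follows from Lemma~\ref{lem:base}. For $T\ge16$, apply Lemma~\ref{lem:embed} with $\cL_1$, $s=\ell/56$, $\nu^2=g/(2T)$ and
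\[
\bar S=\begin{pmatrix}0&s\\-s&0\end{pmatrix},\qquad
\bar Z=\begin{pmatrix}0&0\\0&\nu\end{pmatrix},\qquad\bar b=\ve_1 .
\]
The states $(s\ve_2/\nu,\ 2R_t\ve_1)$ form a periodic run with label $\bar b$ and constant coefficient $\ve_1$. For this run, \eqref{eq:av} shows that the second coordinate of $\av d_m$ equals $s$. The actual run differs from it by a run with zero labels, whose coefficients are square summable by Lemma~\ref{lem:step}(ii). So $d_m=2L^\top a_m$ has the same limit for both runs, and $\lim_m\norm{d_m}\ge s\norm b$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:agnostic}}\label{app:agnostic}

The drift is linear in the labels $y_\tau=\phi_\tau\w^\circ+y_\tau^\circ$, and Theorem~\ref{thm:main} covers the part $y^\circ$. It remains to treat $y_\tau=\phi_\tau\w^\circ$, that is, $b=Z\w^\circ$.

\begin{proof}
The states $x_j-\w^\circ$ form a run with zero labels and the same coefficients $a_j$. So $4\sum_j\norm{a_j}^2\le\norm{\w^\circ}^2$ by Lemma~\ref{lem:step}(ii). Next,
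\[
H(z)b=(1-z)f(z)=a_1+\sum_{j\ge1}(a_{j+1}-a_j)z^j .
\]
Inequality \eqref{eq:deriv} is homogeneous in $b$. Squaring it and applying Parseval's identity on circles of radius tending to $1$, we obtain
\[
\sum_{j\ge1}j^2\norm{a_{j+1}-a_j}^2\le\kappa^2\sum_{j\ge1}\norm{a_j}^2 .
\]
Since $a_j\to0$, the Cauchy--Schwarz inequality yields
\[
\norm{a_m}^2=\sum_{j\ge m}\langle a_j-a_{j+1},a_j+a_{j+1}\rangle
\le\frac{2\kappa}m\sum_{j\ge1}\norm{a_j}^2\le\frac{1+\ell}m\norm{\w^\circ}^2 .
\]
By \eqref{eq:white} and \eqref{eq:GL}, $\Delta_m\le4\sigma^2\gamma\Lambda^2(1+\ell)\norm{\w^\circ}^2/m$.
\end{proof}

\end{document}
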